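# Block Coordinate Descent in an Arbitrary Order: An Exact Criterion for Stationary Cluster Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider exact block coordinate descent for a possibly nondifferentiable and nonconvex function $f(x_1,\dots,x_N)$, under any rule that chooses each block infinitely often. Suppose that $f$ is pseudoconvex in certain groups of blocks and has at most one minimum in some of these groups. From the groups and the rule, we compute a number called the depth of an iteration. For bounded iterates, and under regularity and continuity assumptions that allow lower semicontinuous separable terms, cluster points are stationary along every subsequence of bounded depth. Conversely, take any rule that never chooses a block twice in a row, and any subsequence whose depth tends to infinity. In suitable block dimensions, we construct a continuously differentiable function with compact level sets, convex or strictly convex in the given groups, whose gradient stays away from zero along that subsequence. Thus, for these rules the criterion is necessary and sufficient, whether or not they are essentially cyclic. It extends a theorem of Tseng and determines which hypotheses of this type work in every order.

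**Key Words.** Block coordinate descent, nondifferentiable minimization, stationary point, free steering, essentially cyclic rule, pseudoconvex functions.

## 1. Introduction

The block coordinate descent (BCD) method minimizes a function over one block of variables at a time. We study it for

$$f(x_1,\dots,x_N)=f_0(x_1,\dots,x_N)+\sum_{k=1}^N f_k(x_k),\tag{1}$$

where $N\ge2$, $x_k\in\Re^{n_k}$, and $f_0,\dots,f_N$ take values in $\Re\cup\{\infty\}$. Early convergence results are due to Warga (Ref. 1) and Zadeh (Ref. 2). Powell (Ref. 3) showed that, with three blocks, no cluster point need be stationary.

Building on Grippo and Sciandrone (Ref. 4), Tseng (Ref. 5, Theorem 4.1) gave three sufficient conditions for a regular $f$ that is continuous on a compact level set:

- (a) pseudoconvexity in all pairs of blocks, with an essentially cyclic rule;
- (b) pseudoconvexity in all pairs among the first $N-1$ blocks, with the cyclic rule;
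- (c) at most one minimum in each of the blocks $2,\dots,N-1$, with the cyclic rule.

In cases (b) and (c), stationarity is asserted for cluster points of the iterates that follow an update of block $N-1$.

Later work treats surrogate functions (Ref. 6) and nonconvex constraint sets (Ref. 7) under uniqueness assumptions, and gives rates for convex problems (Ref. 8). Other work changes the method, by proximal steps (Refs. 9–10) or by a greedy choice of block (Ref. 11). Prescribed rules that are not essentially cyclic have been studied mainly for strictly convex problems and their duals (Refs. 12–14). Bolte and Pauwels (Ref. 15) showed that the whole sequence need not converge even for a smooth convex $f$, so we keep to cluster points.

We ask which combinations of convexity hypotheses, uniqueness hypotheses, and update orders force a cluster point to be stationary. To our knowledge, the literature has no complete answer. We record the hypotheses in a *pattern*, which may involve groups of any size, and attach a *depth* $d(r)$ to iteration $r$. Our main result is Theorem 5.1. For bounded iterates, under the assumptions of Section 3, and for any rule without immediate repetitions, it states that:

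- all cluster points along a subsequence are guaranteed to be coordinatewise minima if and only if $\limsup d(r)<\infty$ along it;
- at least one is guaranteed to be a coordinatewise minimum if and only if $\liminf d(r)<\infty$ along it.

Here, a guarantee must cover all functions with the pattern, in all block dimensions. At a point where $f$ is regular, a coordinatewise minimum is stationary.

The sufficient half (Theorem 4.1) covers cases (a)–(c). It needs neither bounded gaps between updates nor continuity of $f_1,\dots,f_N$. Its proof develops the argument of Refs. 2 and 5, which carries optimality in one block across an update of another.

The necessary half (Proposition 5.1) is harder, because the depth may grow arbitrarily slowly. We show that counterexamples convex in the given groups cannot then in general be twice continuously differentiable. Ours are continuously differentiable, and every subproblem along their iterates has a unique solution. Section 6 gives applications.

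We write $I=\{1,\dots,N\}$ and $x_S=(x_k)_{k\in S}$. A property of $f$ "in $x_S$" is required for all fixed values of the other blocks. As in Ref. 5,

$$f'(x;e)=\liminf_{\lambda\downarrow0}\,[f(x+\lambda e)-f(x)]/\lambda,$$

and a function is pseudoconvex if $x\in\operatorname{dom}f$ and $f'(x;e)\ge0$ imply $f(x+e)\ge f(x)$. We abbreviate lower semicontinuous to lsc and put $t_+=\max\{t,0\}$.

## 2. Block Coordinate Descent Method

A *rule* is a sequence $s_1,s_2,\dots$ in $I$ in which every index occurs infinitely often.

**BCD Method.** Start from $x^0\in\operatorname{dom}f$. For $r=1,2,\dots$, obtain $x^r$ from $x^{r-1}$ by replacing block $s_r$ with any minimizer of $f$ over that block.

A rule is *essentially cyclic* if, for some $T$, any $T$ consecutive terms contain every index. The *cyclic rule* repeats $1,\dots,N$.

A rule is *nonrepeating* if $s_{r+1}\ne s_r$ for all $r$. An immediate repetition only solves the same subproblem again. We exclude repetitions in the necessity statements, but not in Theorem 4.1.

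## 3. Stationary Points, Patterns, and Depth

Let $X^0=\{x:f(x)\le f(x^0)\}$. For $S\subseteq I$, let $M_S$ be the set of points of $X^0$ that minimize $f$ over $x_S$ when the other blocks are fixed. Write $M_k$ for $M_{\{k\}}$. The points of $M_1\cap\dots\cap M_N$ are the *coordinatewise minima* in $X^0$.

A point $z\in\operatorname{dom}f$ is *stationary* if $f'(z;e)\ge0$ for all $e$. Following Ref. 5, $f$ is *regular* at $z$ if $f'(z;e)\ge0$ whenever $f'(z;(0,\dots,e_k,\dots,0))\ge0$ for all $k$. A coordinatewise minimum at which $f$ is regular is therefore stationary. If $f_0$ is Gâteaux-differentiable on an open domain, then $f$ is regular throughout $\operatorname{dom}f$ (Ref. 5, Lemma 3.1).

To pass to limits, we use either of the following assumptions.

**(A1)** $f_0,\dots,f_N$ are lsc, $f_0$ is continuous on $\operatorname{dom}f_0$, and $\operatorname{dom}f_0$ is open or is a product $Y_1\times\dots\times Y_N$ with $Y_k\subseteq\Re^{n_k}$.

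**(A2)** $X^0$ is compact, $f$ is continuous on $X^0$, and each $M_k$ is closed.

Assumption A2 is the setting of Ref. 5, Theorem 4.1, together with a closedness condition that justifies the limit (7) in its proof. Some such condition is needed. For example, let $f=x_1+x_2$ on the union of $[-1,0]\times\{0\}$ and the points $(2^{-n},2^{-n})$, $(2^{-n-1},2^{-n})$, $n\ge0$, and let $f=\infty$ elsewhere. The cyclic iterates from $(1,1)$ tend to the origin, which is not in $M_1$.

**Definition 3.1.** A *pattern* is a pair $\mathcal U\subseteq\mathcal C$ of families of subsets of $I$, both closed under taking subsets, such that $\emptyset\in\mathcal U$ and every singleton is in $\mathcal C$. The function $f$ *conforms* to the pattern if:

- **(P1)** for each nonempty $S\in\mathcal C$, we have $\bigcap_{k\in S}M_k\subseteq M_S$;
- **(P2)** for each $S\in\mathcal U$, two points of $M_S$ that agree outside $S$ are equal.

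Condition P1 is automatic for singletons. It holds for $S$ if $f$ is regular on $X^0$ and pseudoconvex in $x_S$. Indeed, at a point of $\bigcap_{k\in S}M_k$, regularity makes $f'$ nonnegative in all directions supported on $S$, and pseudoconvexity gives minimality. Condition P2 holds for $S$ if $f$ has at most one minimum in $x_S$.

**Definition 3.2.** A set $S\subseteq I\setminus\{k\}$ is *transparent to $k$* if

$$S\in\mathcal U\qquad\text{or}\qquad S\cup\{k\}\in\mathcal C.$$

A *word* is a finite sequence of indices, and a *piece* is a run of consecutive terms of a word. The *cost for $k$* of a word not containing $k$ is the least number of pieces into which it can be cut so that the index set of each piece is transparent to $k$. The cost is $0$ for the empty word and $\infty$ if no such cutting exists.

Let $r$ be large enough that every index has been chosen. Given $k$, let $p\le r<p'$ be consecutive iterations at which $k$ is chosen. The *backward* and *forward words* for $k$ at $r$ are

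$$s_{p+1},\dots,s_r\qquad\text{and}\qquad s_{r+1},\dots,s_{p'-1}.$$

Let $d_k(r)$ be the smaller of their costs for $k$. The *depth* of $r$ is

$$d(r)=\max_{k\in I}d_k(r).$$

The depth depends only on the pattern and the rule. Notice that every transparent set belongs to $\mathcal C$.

## 4. Convergence Analysis: I

This section shows that bounded depth is sufficient. From now on, $\mathcal R$ is an infinite set of iterations.

**Theorem 4.1.** Let $f$ satisfy A1 or A2 and conform to a pattern. Suppose that the BCD iterates under some rule are defined and bounded. If $\limsup_{r\in\mathcal R}d(r)<\infty$, then every cluster point $z$ of $\{x^r\}_{r\in\mathcal R}$ is a coordinatewise minimum. If $f$ is regular at $z$, then $z$ is stationary.

We first prove two lemmas under the same assumptions on $f$ and the iterates.

**Lemma 4.1.** Let $r_n\to\infty$ and $x^{r_n}\to z$. Then:

- (a) $z\in X^0$ and $f(z)=\lim_r f(x^r)$;
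- (b) if $s_{r_n}=k$ for all $n$, then $z\in M_k$;
- (c) if $s_{r_n+1}=k$ for all $n$, then $z\in M_k$.

**Proof.** The values $f(x^r)$ are nonincreasing, so (a) and (b) are immediate under A2. Assume A1. Since $f$ is lsc, all cluster points lie in $X^0$.

To prove (b), write $x[y]$ for $x$ with block $k$ replaced by $y$, and fix $y$ with $f(z[y])<\infty$. Minimality and (1) give

$$f_0(x^{r_n})+f_k(x_k^{r_n})\le f_0(x^{r_n}[y])+f_k(y).$$

Under either condition on the domain, $x^{r_n}[y]\in\operatorname{dom}f_0$ for large $n$. Hence,

$$f_0(z)+\limsup_n f_k(x_k^{r_n})\le f_0(z[y])+f_k(y).$$

As $f_k$ is lsc, this proves (b). The choice $y=z_k$ also gives

$$f_k(x_k^{r_n})\to f_k(z_k).\tag{2}$$

To prove (a), fix any $k$, and let $p_n\le r_n$ be the last iteration at which $k$ was chosen. Then $p_n\to\infty$ and $x_k^{p_n}=x_k^{r_n}$. Every subsequence of $\{x^{p_n}\}$ has a convergent subsequence, to which the preceding argument applies. Thus, (2) holds for every $k$, and (a) follows.

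Finally, under either assumption, let $w$ be a cluster point of $\{x^{r_n+1}\}$ in case (c). By (a) and (b), $w\in M_k$ and $f(w)=f(z)$. Since $w$ and $z$ agree outside block $k$, we get $z\in M_k$. □

Call $z,z'$ *$S$-linked* if $x^{p_n}\to z$ and $x^{p'_n}\to z'$, where $p_n\le p'_n$, $p_n\to\infty$, and each word $s_{p_n+1},\dots,s_{p'_n}$ has index set exactly $S$. The lengths of these words may be unbounded. Such points agree outside $S$ and have the same value of $f$. Therefore,

$$z\in M_G\iff z'\in M_G,\qquad\text{for all }G\supseteq S.\tag{3}$$

**Lemma 4.2.** Let $z,z'$ be $S$-linked.

- (a) If $S\in\mathcal C$, then $z,z'\in M_S$.
- (b) If $S$ is transparent to $k$, then $z\in M_k$ if and only if $z'\in M_k$.

**Proof.** (a) We use induction on $|S|$, the empty case being trivial. Let $l_n$ be the first iteration for which $s_{p_n+1},\dots,s_{l_n}$ contains all of $S$. Along a subsequence, $s_{l_n}$ is a fixed index $j$ and $x^{l_n-1}$ converges to some $w$.

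The points $z,w$ are $(S\setminus\{j\})$-linked, so $w\in M_{S\setminus\{j\}}$ by induction. Also, $w\in M_j$ by Lemma 4.1(c). Hence, $w\in M_S$ by P1. Applying (3) to $z,w$ and then to $z,z'$ proves the claim.

(b) By (a), both points lie in $M_S$. If $S\in\mathcal U$, they are equal by P2. If $S\cup\{k\}\in\mathcal C$ and one of them lies in $M_k$, then it lies in $M_{S\cup\{k\}}$ by P1. By (3), so does the other. □

**Proof of Theorem 4.1.** Let $x^{r_n}\to z$ with $r_n\in\mathcal R$, and fix $k$. After passing to a subsequence, we may assume that the cheaper word for $k$ is always the backward one or always the forward one. Since the depth is bounded, we may also assume that this word is cut into a fixed number of pieces with fixed transparent index sets, and that the iterates at the ends of the pieces converge. All these iteration numbers tend to infinity, because $k$ is chosen infinitely often.

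The limits form a finite chain in which neighbors are linked by sets transparent to $k$. One end of the chain is $z$. The other end lies in $M_k$, by Lemma 4.1(b) in the backward case and by Lemma 4.1(c) in the forward case. Lemma 4.2(b) now gives $z\in M_k$. As $k$ was arbitrary, the theorem follows. □

Let us recover the three cases in Section 1. In case (a), every single index other than $k$ is transparent to $k$, so $d(r)\le T$. In cases (b) and (c), take $s_r=N-1$. For $k<N$, the backward word is $k+1,\dots,N-1$, and each of its terms is transparent to $k$. For $k=N$, the forward word is empty. Thus, $d(r)\le N-2$.

Theorem 5.1 of Ref. 5 follows as well, since its hypotheses give A1, bounded iterates, and at most one minimum in each block.

## 5. Convergence Analysis: II

We now prove necessity. Fix a nonrepeating rule.

**Proposition 5.1.** Fix a pattern, and suppose that $d(r)\to\infty$ along $\mathcal R$, with infinite values allowed. Then there are block dimensions, a real-valued $C^1$ function $f$ with compact level sets, and a point $x^0$ such that:

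- (a) $f$ is convex in $x_S$ for $S\in\mathcal C$, and strictly convex in $x_S$ for $S\in\mathcal U$;
- (b) each subproblem of the BCD method started at $x^0$ has exactly one solution;
- (c) $\|\nabla f(x^r)\|\ge1$ for all large $r\in\mathcal R$.

As in Ref. 15, we prescribe the iterates first and build a function around them, though by a different construction. We need three lemmas.

**Lemma 5.1.** Let $Q_r\ge0$, $Q_r\to0$, and $e_r>0$. There is an increasing, strictly convex $C^1$ function $\kappa$ on $[0,\infty)$ such that $\kappa(0)=\kappa'(0)=0$, and such that $\kappa(Q_r)\le e_r$ and $\kappa'(Q_r)\le e_r$ for all $r$.

**Proof.** For $t>0$, let $m(t)$ be the least element of the finite set $\{1\}\cup\{e_r:Q_r\ge t\}$. This function is positive and nondecreasing, and $m(Q_r)\le e_r$ whenever $Q_r>0$. Take $\kappa(0)=0$ and

$$\kappa'(t)=(1+\sup_rQ_r)^{-2}\int_0^t m.\qquad\square$$

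The next lemma will supply strict convexity and compact level sets without disturbing the prescribed iterates.

**Lemma 5.2.** Let $\{u^r\}$ be a bounded sequence in a Euclidean space, and let $\Lambda$ be a linear map with $\Lambda u^r\to0$. There are points $\tau^r\in\Re^N$, with $\tau^r$ differing from $\tau^{r-1}$ only in coordinate $s_r$, and a convex $C^1$ function $E(\tau,u)$ such that:

- (a) $E(\tau,u)/\|(\tau,u)\|^2\to\infty$ as $\|(\tau,u)\|\to\infty$;
- (b) $E$ is strictly convex along every line on which $\tau$ or $\Lambda u$ is not constant;
- (c) for $r\ge1$, $E$ is strictly convex near $(\tau^r,u^r)$, and both $\partial E/\partial\tau_{s_r}$ and $\nabla_uE$ vanish at that point.

**Proof.** Let

$$h(\tau)=\tfrac12\|\tau\|^2-\frac1{2N}\sum_{i<j}\tau_i\tau_j.$$

The eigenvalues of its Hessian are at least $1/2$. Start from $\tau^0=(1,\dots,1)$, where all partial derivatives of $h$ are positive, and obtain $\tau^r$ by minimizing $h$ in coordinate $s_r$.

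If the partial derivative in that coordinate is positive, the step strictly lowers the coordinate, makes that derivative zero, and strictly raises all the other partial derivatives. Since the rule is nonrepeating, induction shows that this happens at every step. Hence, $\sum_i\tau_i^r$ is strictly decreasing, and the $\tau^r$ are the centers of pairwise disjoint balls.

Choose smooth functions $\chi_r$ with values in $[0,1]$, supported in these balls, with $\chi_r=1$ near $\tau^r$. Let $C_r\ge1$ be a bound for $6\|\nabla\chi_r\|^2+2\|\nabla^2\chi_r\|$. Put

$$R=1+\sup_r\|(\tau^r,u^r)\|,\qquad \epsilon_r=\frac{2^{-r-2}}{C_r(4R^2+1)}.$$

By Lemma 5.1, we can choose a convex $C^1$ function $W(u)=\kappa(\|\Lambda u\|)$ with $\|\nabla W(u^r)\|\le\epsilon_r$. It is strictly convex along every line on which $\Lambda u$ is not constant. Let

$$v^r=u^r+\nabla W(u^r)/(2\epsilon_r),\qquad \zeta=(\|\tau\|^2+\|u\|^2-R^2)_+,$$

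so that $\|v^r\|\le R$. Define

$$E(\tau,u)=h(\tau)+W(u)+\zeta^3+\sum_{r\ge1}\epsilon_r\chi_r(\tau)^2\|u-v^r\|^2.$$

The series converges in $C^2$ on bounded sets. Since $E\ge\zeta^3$, (a) holds.

Let dots denote derivatives along a line, and put $w=u-v^r$. The second derivative of $\chi_r^2\|w\|^2$ is

$$2\|\chi_r\dot u+2\dot\chi_rw\|^2+(2\chi_r\ddot\chi_r-6\dot\chi_r^2)\|w\|^2\ \ge\ -C_r\|w\|^2\|\dot\tau\|^2.$$

Moreover,

$$\|w\|^2\le4R^2+2\zeta\le(4R^2+1)(1+\zeta^2).$$

Thus, the series has second derivative at least $-\frac14(1+\zeta^2)\|\dot\tau\|^2$, while $h+\zeta^3$ has second derivative at least $(\frac12+6\zeta^2)\|\dot\tau\|^2$. So $E-W$ has second derivative at least $\frac14\|\dot\tau\|^2$. This proves convexity and (b).

Near $(\tau^r,u^r)$, we have $E=h+W+\epsilon_r\|u-v^r\|^2$. The choices of $\tau^r$ and $v^r$ give (c). □

It is classical that the BCD method can jam at a kink (Ref. 1). We use kinks that fade out near the cluster points, and smooth them so finely that the iterates never enter the smoothed region. The tool is the regularized maximum (Ref. 16, Chapter I). Let $\xi_1,\dots,\xi_m$ be independent random variables with an even smooth density supported in $[-1,1]$. Set

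$$\mu(z;\sigma)=\mathbb E\max_a(z_a+\sigma\xi_a),\qquad z\in\Re^m,\ \sigma\ge0.$$

It has the following properties.

- **(M1)** $\mu$ is jointly convex and nondecreasing in each of its $m+1$ arguments, and $\max_a z_a\le\mu\le\max_a z_a+\sigma$.
- **(M2)** $\mu=z_b$ if $z_b-z_a\ge2\sigma$ for all $a\ne b$.
- **(M3)** Let $\phi_1,\dots,\phi_m$ and $\sigma\ge0$ be $C^1$ functions. If the $\phi_a$ have a common value and a common gradient at each zero of $\sigma$, then $\mu(\phi;\sigma)$ is $C^1$.

Monotonicity in $\sigma$ holds because the defining formula is convex and even in $\sigma$. The rest of M1 and M2 is immediate.

To see M3, note that $\mu(z;\sigma)=\sigma\mu(z/\sigma;1)$ is smooth for $\sigma>0$, since $\mu(\cdot\,;1)$ is a convolution with a smooth kernel. There, the gradient of the composite is a convex combination of the $\nabla\phi_a$ plus $\nu\nabla\sigma$, with $|\nu|\le1$. At a zero of $\sigma$, we have $\nabla\sigma=0$, and M1 shows that the composite is differentiable with gradient $\nabla\phi_1$. These two descriptions show that its gradient is continuous.

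The next lemma is the main step. It lets a group of blocks change a partial derivative in an outside variable $y$, with no condition on how fast the steps tend to zero.

**Lemma 5.3.** Let $A\subseteq I$ be nonempty. Let $\alpha^r\in[0,1]^A$, $r\ge0$, satisfy $\alpha_a^r=\alpha_a^{r-1}$ unless $a=s_r$, and $\alpha_a^r-\alpha_b^r\to0$ for all $a,b\in A$. Then there are a bounded sequence $u^r=(u_a^r)_{a\in A}$, with $u_a^r\in\Re^2$, and a $C^1$ function $g(u,y)$, $y\in\Re$, such that:

- (a) $u_a^r=u_a^{r-1}$ unless $a=s_r$, and $u_a^r-u_b^r\to0$ for all $a,b\in A$;
- (b) $g\ge-\|u\|^2$, and $g$ is convex along every line on which $y$ or some $u_b$ is constant;
- (c) for each $r\ge1$, $\partial_yg(u^r,0)=\alpha_b^r$ for some $b\in A$;
- (d) if $s_r\in A$, then $\nabla_{u_{s_r}}g(u^r,0)=0$.

**Proof.** Write $u_a=(\alpha_a,\beta_a)$. If $A=\{a\}$, take $u_a^r=(\alpha_a^r,0)$ and $g=y\alpha_a+y^2$.

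Suppose that $|A|\ge2$. Define the convex functions

$$t_a=(\beta_a+\alpha_a^2)_+,\qquad q=y^2+\sum_{a<b}(\alpha_a-\alpha_b)^2,\qquad P_a=\mu\big(q,t_a^2;\,(q+t_a^2)/6\big).$$

By M1–M3, $P_a$ is $C^1$, $P_a\ge q$, and

$$P_a=q\ \text{ if }q\ge2t_a^2,\qquad P_a=t_a^2\ \text{ if }t_a^2\ge2q.\tag{4}$$

Consider the $C^1$ functions

$$g_a=y\alpha_a+|y|^{3/2}+t_a^{3/2}+P_a.\tag{5}$$

We claim that $g_a$ is convex along each line described in (b). The last three terms of (5) are convex, so the claim is clear if $y$ is constant. Otherwise, some $\alpha_b$ is constant and $y$ vanishes at only one point of the line. Since $g_a$ is $C^1$, it suffices to prove convexity near each point with $y\ne0$. There are two cases.

*Case 1: $q>2t_a^2$.* Then $P_a=q$ nearby. Because $\dot\alpha_b=0$, the second derivative of $y\alpha_a+q$ is at least

$$2\dot y\dot\alpha_a+2\dot y^2+2\dot\alpha_a^2\ge0.$$

*Case 2: $q\le2t_a^2$.* Then $0<|y|<2t_a$ nearby. There, the sum of the first three terms of (5) has second derivative at least

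$$2\dot y\dot\alpha_a+\tfrac34|y|^{-1/2}\dot y^2+3t_a^{1/2}\dot\alpha_a^2.$$

This is nonnegative, since $\frac94(t_a/|y|)^{1/2}>1$. The claim follows.

Next, we choose the sequence. Let $q^r$ be the value of $q$ at $\alpha=\alpha^r$, $y=0$. Since $q^r\to0$, there is a strictly decreasing sequence $\theta_r\to0$ with $\theta_r^2>2q^r$. Choose distinct numbers $t_a^0>\theta_0$. For $r\ge1$, put $t_a^r=\theta_r$ if $a=s_r$, and $t_a^r=t_a^{r-1}$ otherwise. Set

$$u_a^r=\big(\alpha_a^r,\ t_a^r-(\alpha_a^r)^2\big).$$

Every index is chosen infinitely often, so $t_a^r\to0$, and (a) holds.

For each $r$, the $t_a^r$ are distinct and at least $\theta_r$. By (4), near $(u^r,0)$ we have

$$g_a=y\alpha_a+|y|^{3/2}+t_a^{3/2}+t_a^2.\tag{6}$$

In particular, the values $g_a(u^r,0)$ are distinct and are ordered as the $t_a^r$. Let $\gamma_r>0$ be the difference between the two largest.

The function $Q=q+\sum_at_a^2$ is convex and $C^1$, and $Q(u^r,0)\to0$. By Lemma 5.1, choose $\kappa$ with $\kappa(Q(u^r,0))\le\gamma_r/3$ for all $r$. Define

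$$g=\mu\big((g_a)_{a\in A};\ \kappa(Q)\big).$$

Where $Q=0$, we have $y=0$, all $t_a=0$, and all $\alpha_a$ equal. At such a point, each $g_a$ has value zero, $u$-gradient zero, and $y$-derivative equal to the common value of the $\alpha_a$. Thus, $g$ is $C^1$ by M3.

The convexity in (b) follows from M1, the claim, and the convexity of $\kappa(Q)$. Also,

$$g\ge g_a\ge y\alpha_a+y^2\ge-\|u\|^2.$$

Finally, let $b$ maximize $t_b^r$. By M2, $g=g_b$ near $(u^r,0)$, and (6) gives (c). If $s_r\in A$, then $t_{s_r}^r$ is the smallest of the $t_a^r$, so $b\ne s_r$. By (6), $g$ is then locally independent of $u_{s_r}$, which gives (d). □

**Proof of Proposition 5.1.** After discarding finitely many iterations, we may assume that $d(r)$ is defined and at least $2$ on $\mathcal R$.

*Step 1: Words of large cost.* Suppose that a word has cost $n\in[2,\infty]$ for $k$. We claim that it contains $m\ge1$ disjoint pieces with a common index set $A$ that is not transparent to $k$, where

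$$|A|=1\qquad\text{or}\qquad m\ge(n-1)/2^{N+1}.\tag{7}$$

If some single term is not transparent, use that term. Otherwise, repeatedly remove the shortest initial piece that is not transparent. This gives $c\ge1$ pieces and a transparent remainder. Each removed piece is a transparent piece followed by one term, so $n\le2c+1$. At least $c/2^N$ of the removed pieces have the same index set, which proves (7).

In such a word, we can *flip* a vector $\alpha\in[0,1]^A$ from $(0,\dots,0)$ to $(1,\dots,1)$: whenever $a$ is chosen in the $i$th of the $m$ pieces, set $\alpha_a=i/m$. The reverse flip uses $1-i/m$. During either flip, the components differ by at most $1/m$.

*Step 2: Prescribing the motion.* Consider all triples $\iota=(k,A,B)$ such that $A,B\subseteq I\setminus\{k\}$ are not transparent to $k$. Give each triple two vectors $\alpha_\iota\in[0,1]^A$ and $\tilde\alpha_\iota\in[0,1]^B$, initially zero.

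Assign each $r\in\mathcal R$ to one index $k$ with $d_k(r)=d(r)$. Let $p<p'$ be consecutive iterations choosing $k$, and suppose that $[p,p')$ contains iterations assigned to $k$. Let $r^-$ and $r^+$ be the first and last of them. Step 1 gives a set $A$ for the backward word at $r^-$ and a set $B$ for the forward word at $r^+$. For $\iota=(k,A,B)$, flip $\alpha_\iota$ during the former word and $\tilde\alpha_\iota$ during the latter. Do this for every $k$ and every such interval, and make no other changes. Then:

- (i) whenever $s_r=k$, the two vectors of each triple $(k,A,B)$ both consist of zeros or both consist of ones;
- (ii) for each $r\in\mathcal R$, some triple has one vector of zeros and one vector of ones.

Since $d(r)\to\infty$ along $\mathcal R$, (7) shows that the differences between components of each vector tend to zero. So Lemma 5.3 applies to each vector. It yields $g_\iota,u_\iota^r$ for $\alpha_\iota$, and $\tilde g_\iota,\tilde u_\iota^r$ for $\tilde\alpha_\iota$.

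*Step 3: The function.* Let $u$ collect all the $u_\iota$ and $\tilde u_\iota$. Let $\Lambda u$ list all differences $u_{\iota,a}-u_{\iota,b}$ and $\tilde u_{\iota,a}-\tilde u_{\iota,b}$. Then $\Lambda u^r\to0$, and Lemma 5.2 gives $E$ and $\tau^r$. With one scalar $y_\iota$ for each triple, define

$$f(\tau,u,y)=E(\tau,u)+\|y\|^2+\sum_\iota\big[g_\iota(u_\iota,y_\iota)+\tilde g_\iota(\tilde u_\iota,-y_\iota)\big].\tag{8}$$

Block $j$ consists of $\tau_j$, all components $u_{\iota,j}$ and $\tilde u_{\iota,j}$, and the $y_\iota$ whose triple begins with $j$. The function $f$ is $C^1$ and satisfies $f\ge E+\|y\|^2-\|u\|^2$. By Lemma 5.2(a), its level sets are compact.

Consider a line whose direction is supported on $S\in\mathcal C$. For each triple, $A\cup\{k\}\notin\mathcal C$, so $S$ omits a member of $A\cup\{k\}$. By Lemma 5.3(b), $g_\iota$ is convex along the line. The same holds for $\tilde g_\iota$, and hence for $f$.

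Suppose further that $S\in\mathcal U$. If $\tau$ or $y$ varies along the line, then $E+\|y\|^2$ is strictly convex along it. Otherwise, some component of $u$ varies, say $u_{\iota,a}$; the case of $\tilde u_{\iota,a}$ is identical. Since $A\notin\mathcal U$, there is an index $b\in A\setminus S$. Then $u_{\iota,a}-u_{\iota,b}$ varies, and $E$ is strictly convex along the line by Lemma 5.2(b). This proves (a).

*Step 4: The iterates.* Put $x^r=(\tau^r,u^r,0)$. It differs from $x^{r-1}$ only in block $s_r$. At $x^r$, the derivatives of $f$ in the $\tau$ and $u$ variables of that block vanish, by Lemmas 5.2(c) and 5.3(d). The derivatives in its $y$ variables vanish by (i) and Lemma 5.3(c).

In block $s_r$, the sum in (8) is convex, while $E+\|y\|^2$ is convex everywhere and strictly convex near $x^r$. Thus, $x^r$ is the unique solution of the $r$th subproblem, which proves (b).

For $r\in\mathcal R$, (ii) and Lemma 5.3(c) give $|\partial f(x^r)/\partial y_\iota|=1$ for some $\iota$. This proves (c). □

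We can now state the main result. Given a pattern and a rule, call a sequence *admissible* if it is bounded and is generated by the BCD method for some conforming $f$ that satisfies A1 or A2. The block dimensions are unrestricted.

**Theorem 5.1.** Fix a pattern, a nonrepeating rule, and an infinite set $\mathcal R$ of iterations.

- (a) Every admissible sequence has only coordinatewise minima as cluster points along $\mathcal R$ if and only if $\limsup_{r\in\mathcal R}d(r)<\infty$.
- (b) Every admissible sequence has at least one coordinatewise minimum as a cluster point along $\mathcal R$ if and only if $\liminf_{r\in\mathcal R}d(r)<\infty$.

Both equivalences hold with "stationary point" in place of "coordinatewise minimum" if we admit only functions regular on $X^0$. They also hold if we admit only $C^1$ functions with compact level sets that have property (a) of Proposition 5.1.

**Proof.** Sufficiency in (a) is Theorem 4.1. For sufficiency in (b), apply that theorem to an infinite subset of $\mathcal R$ of bounded depth. Necessity in (b) is Proposition 5.1, whose function satisfies A1, is regular, and conforms to the pattern. For necessity in (a), apply the proposition to a subset of $\mathcal R$ along which the depth tends to infinity. □

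In general, the gradient in Proposition 5.1 cannot be locally Lipschitz. To see this, let $f$ be convex in all pairs of blocks, with bounded iterates. Let $L>0$ be a Lipschitz constant for $\nabla f$ on the ball of radius $3\sup_r\|x^r\|$ about the origin. Put $e=\nabla_kf(x^{r-1})-\nabla_kf(x^r)$, viewed as a vector supported on block $k$. Convexity in $(x_k,x_{s_r})$ and the descent lemma give

$$f(x^r)-\frac{\langle\nabla f(x^r),e\rangle}{L}\le f\Big(x^{r-1}-\frac eL\Big)\le f(x^{r-1})-\frac{\langle\nabla f(x^{r-1}),e\rangle}{L}+\frac{\|e\|^2}{2L}.$$

Hence, $\|e\|^2\le2L[f(x^{r-1})-f(x^r)]$, an estimate familiar from the convex case (Ref. 8).

Now take disjoint windows of $T_j$ iterations, each containing every index, over which $f$ decreases by $\Delta_j$. At the end of window $j$, the Cauchy–Schwarz inequality gives $\|\nabla f\|^2\le2LNT_j\Delta_j$. Since $\sum_j\Delta_j<\infty$, the quasicyclic condition $\sum_j1/T_j=\infty$ of Ref. 13 forces $\liminf_r\|\nabla f(x^r)\|=0$. For $N\ge4$ and the pattern of pairwise convexity, the last rule in Example 6.2 has $T_j=O(j)$ and yet $d(r)\to\infty$.

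## 6. Applications

In the following examples, $f$ satisfies A1 or A2 and is regular on $X^0$, and the iterates are defined and bounded. The word "guaranteed" is meant in the sense of Theorem 5.1.

**Example 6.1. Necessity of the Essentially Cyclic Rule.** Suppose that $f$ is pseudoconvex in every pair of blocks, or has at most one minimum in every block, or has both properties. In each of the three corresponding patterns, the nonempty transparent sets are exactly the singletons. Under a nonrepeating rule, the cost of a word is therefore its length. For such rules, Theorem 5.1 says that:

- all cluster points are guaranteed to be stationary if and only if the rule is essentially cyclic;
- some cluster point is guaranteed to be stationary if and only if, for some $T$, infinitely many windows of length $T$ contain every index.

Thus, in Ref. 5, Theorem 4.1(a), the gaps between updates cannot be allowed to grow, however slowly.

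**Example 6.2. Hypotheses That Work in Every Order.** Let $N\ge3$, and fix a pattern.

First, *all cluster points are guaranteed to be stationary under every rule if and only if $I\setminus\{k\}$ is transparent to $k$ for every $k$.*

If this condition holds, then $d(r)\le1$. If it fails for $k$, follow the $n$th choice of $k$ by $2n$ sweeps through $I\setminus\{k\}$ in a fixed order. No transparent piece contains a whole sweep, so the depth is at least $n$ after the first $n$ of these sweeps.

In particular, if $f$ is pseudoconvex, then every cluster point minimizes $f$ under every rule. No uniqueness of block minimizers is needed.

Second, *some cluster point is guaranteed to be stationary under every rule if and only if, for all $a\ne b$, the set $D=I\setminus\{a,b\}$ is transparent to $a$ or to $b$.*

For sufficiency, take an arbitrarily late window $s_p,\dots,s_{p'}$ that contains every index and is minimal with this property. Its end terms $a=s_p$ and $b=s_{p'}$ occur in it once, and its interior has index set $D$. Suppose that $D$ is transparent to $a$, and consider iteration $p'-1$. The backward word for $a$ has cost at most one, and the forward word for $b$ is empty. For $k\in D$, the backward word uses only indices of $D\in\mathcal C$, so its cost is at most one. Hence, $d(p'-1)\le1$. Symmetrically, $d(p)\le1$ if $D$ is transparent to $b$.

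For necessity, suppose that $D$ is transparent to neither index. If $D=\{j\}$, the periodic rule $a,j,b,j,\dots$ has infinite depth at all large iterations. Otherwise, choose $a$ and $b$ alternately, and follow the $n$th of these choices by $n$ sweeps through $D$ in a fixed order. Let $r$ lie at or after the $n$th choice, say $a$, and before the next. The forward word for $a$ and the backward word for $b$ each contain at least $n-1$ sweeps. One of the other two words for $a$ and $b$ contains at least $(n-1)/2$ sweeps. Hence, $d(r)\to\infty$.

In particular, pseudoconvexity in every $N-1$ blocks gives a stationary cluster point in every order, whereas convexity in every $N-2$ blocks does not.

**Example 6.3. Matrix Factorization with Arbitrary Inner Loops.** Let $f_0(U,V)=\|UV-X\|_F^2$, and let $f_1,\dots,f_N$ be proper, lsc, and convex. Divide the entries of $U$ into blocks indexed by $J$, and those of $V$ into blocks indexed by $J'$. Then A1 holds, $f$ is regular, and $f$ is convex in $x_J$ and in $x_{J'}$.

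Let the rule alternate between phases with index set $J$ and phases with index set $J'$. The order within a phase and its finite length are arbitrary. At the end of a phase, $d(r)\le1$: use backward words for the factor just updated and forward words for the other. By Theorem 4.1, if the iterates are bounded, every cluster point of the iterates at the ends of phases is stationary.

This extends the blind source separation result of Ref. 5, Example 6.4, where one factor is a single block and the rule is cyclic. With nonnegativity constraints, it covers bounded runs of hierarchical alternating least squares with repeated inner sweeps (Ref. 17), without requiring the subproblems to have unique solutions.
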